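\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bbm}
\newcommand{\hr}{{\mathcal H}}
\newcommand{\cn}{{\mathcal N}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\eins}{{\mathbbm 1}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Hom}{\mathrm{Hom}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{The depolarising channel in fixed dimension:\\ two-sided estimates and selection rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take a permutation invariant state of $n$ qudits that is supported on one isotypical subspace of the symmetric group. Replace $k$ qudits by maximally mixed ones, or send all of them through a depolarising channel. We determine the weight of the output on every isotypical subspace up to a factor that depends only on the local dimension $d$. For the replacement of $k$ qudits we also characterise which irreducible subspaces can be reached from a given one. For Gelfand--Tsetlin subspaces we give an explicit selection rule. It is exact for qubits, and for general $d$ it is exact outside a hypersurface that depends on the difference of the two patterns.
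\end{abstract}

\section{Introduction}
Permutation invariant inputs have become an effective tool in the study of the quantum capacity of the depolarising channel \cite{agarwal,ahmed}. A basic question about them is how the noise moves weight between invariant subspaces of the symmetric group. N\"otzel \cite{noetzel} used Horn's inequalities to show that replacing $k$ of $n$ qudits by maximally mixed ones cannot turn the Young frame $\lambda$ into $\lambda'$ if some row length changes by more than $(d-1)k$. He left two problems open: to estimate the transition probability when it is not zero, and to pass from isotypical to irreducible subspaces.

The vanishing criterion itself has a known sharpening. By the branching rule, an operator on $k$ sites relocates at most $k$ boxes; see Yurovsky \cite{yurovsky}. The same rule writes the transition probability as a sum over intermediate frames. Such sums appear in the partial trace formula of \cite{ckmr}, in \cite{noetzel}, and in the theory of down-up chains \cite{fulman}. Explicit formulas are known for $k=1$ \cite{escobar} and for the depolarising channel on the symmetric subspace of qubits \cite{ahmed}. The general large deviation theory of isotypical measurements \cite{keyl-werner,bcv,franks-walter} addresses the exponential order of probabilities of this kind, in general through a variational problem over a group.

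We solve the first problem up to a constant factor. Theorem \ref{main} gives a product formula that is valid for all $n$, $k$, $\lambda$ and $\lambda'$, with constants that depend on $d$ alone. Rows may be equal or empty, and the transition may be arbitrarily improbable. Theorem \ref{application} does the same for the depolarising channel, uniformly in the noise parameter. For the second problem, Theorem \ref{irreducible} gives a necessary and sufficient vanishing criterion for arbitrary irreducible subspaces. For Gelfand--Tsetlin subspaces it also gives the best rule that can be phrased in terms of the difference of the two patterns.

The estimates rest on a two-sided product bound for the number of standard tableaux of any skew shape with at most $d$ rows (Lemma \ref{skew}). For such shapes, bounds within polynomial factors follow from \cite{mpp}, and upper bounds of a related product form were obtained by Chan, Pak and Panova \cite{cpp}. Our induction over interlacing sequences is a discrete relative of the one used by Graczyk and Sawyer \cite{graczyk-sawyer} for the Harish-Chandra--Itzykson--Zuber integral. We then evaluate the sum over intermediate frames by a Laplace argument that stays uniform at the boundary of the range of summation.

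We do not track the dependence of the constants on $d$. When the output subspace is irreducible, our results concern only the vanishing of the overlap and not its size.

\section{Notation}
Fix $d\geq2$, let $n\geq1$, $\hr=\mathbb C^d$ and $[n]=\{1,\ldots,n\}$. The $\ell_1$ norm is written $\|\cdot\|$. All {\bf constants} implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $d$.

The set of {\bf Young frames} with $n$ boxes and at most $d$ rows is $YF_{d,n}$. Schur--Weyl duality reads $\hr^{\otimes n}=\bigoplus_{\lambda}U_\lambda\otimes F_\lambda$, where $U(d)$ acts on $U_\lambda$ and the permutations $\mathbb B(g)$, $g\in S_n$, act on $F_\lambda$. We put $f_\lambda=\dim F_\lambda$, and $f_{\lambda/\mu}$ is the number of standard tableaux of shape $\lambda/\mu$. The projection onto the {\bf isotypical subspace} $U_\lambda\otimes F_\lambda$ is $P_\lambda$. The {\bf irreducible subspaces} of $S_n$ are the spaces $u\otimes F_\lambda$ with a unit vector $u\in U_\lambda$; their projections are written $P_u$.

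For $B\subset[n]$, $\tr_B$ is the partial trace over the sites in $B$ and $\pi_B$ is the maximally mixed state on them. The {\bf depolarising channel} is $\cn_p(X)=(1-p)X+p\,\tr\{X\}\eins/d$.

Given $\lambda,\lambda'\in YF_{d,n}$, the sets of {\bf intermediate types} are
\[
\M=\{\mu\in\mathbb Z^d:0\leq\mu_i\leq\min\{\lambda_i,\lambda_i'\}\},\qquad \M_k=\{\mu\in\M:\|\mu\|=n-k\}.
\]
Their elements need not be ordered. For $0\leq k\leq n$, the set $\M_k$ is nonempty if and only if $\|\lambda-\lambda'\|\leq2k$. For $\mu\in\M$ and $i<j$ put
\begin{gather*}
a_i=\lambda_i-\mu_i,\quad a_i'=\lambda_i'-\mu_i,\quad A_i=a_i+1,\quad A_i'=a_i'+1,\quad M_i=\mu_i+1,\\
v_i=\min\{M_i,A_i,A_i'\},\qquad\sigma_i=\sqrt{v_i},\\
x_{ij}=\lambda_i-\lambda_j+j-i,\quad x'_{ij}=\lambda'_i-\lambda'_j+j-i,\quad y_{ij}=\mu_i-\mu_j+j-i.
\end{gather*}
At a second point $\nu$ we write $A_i(\nu)$, $y_{ij}(\nu)$ and so on. With $k=n-\|\mu\|$, the {\bf classical weights} are
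\[
c(\mu)=\binom nk^{-1}\prod_i\binom{\lambda_i}{\mu_i}\cdot\frac{k!}{d^k\prod_ia_i'!},\qquad c_p(\mu)=\binom nkp^k(1-p)^{n-k}c(\mu).
\]
Thus $C_k(\lambda,\lambda')=\sum_{\mu\in\M_k}c(\mu)$ is the probability that a word of type $\lambda$ acquires type $\lambda'$ when $k$ randomly chosen letters are redrawn uniformly from $[d]$. The {\bf correction factor} is
\begin{align}
R(\mu)=\prod_{i<j}\frac{x'_{ij}}{x_{ij}}\cdot\frac{\lambda_i+1}{M_i}\cdot\min\Big\{1,\frac{x_{ij}x'_{ij}v_i}{A_iA_i'}\Big\}.
\end{align}

A {\bf Gelfand--Tsetlin pattern} is an integer array $T=(T_{ji})_{1\leq i\leq j\leq d}$ with $T_{j+1,i}\geq T_{ji}\geq T_{j+1,i+1}$. The patterns with top row $T_d=\lambda$ label an orthonormal basis $(u_T)$ of $U_\lambda$, in which $u_T$ generates under $U(j)$ an irreducible representation of highest weight $T_j$. We abbreviate $P_T=P_{u_T}$. For any triangular array let $\omega_j(T)=\sum_iT_{ji}-\sum_iT_{j-1,i}$, so that $\omega(T)$ is the weight of $u_T$. For an integer array $\Delta$ whose top row sums to zero, define the integer
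\begin{align}
\delta(\Delta)=\frac12\max_{j\in[d]}\Big(\|\Delta_j\|+\sum_{i>j}|\omega_i(\Delta)|\Big).
\end{align}
Finally, the space $\mathcal T_k(\lambda,\lambda')$ of {\bf tensor operators of degree at most $k$} is the sum of those irreducible $U(d)$-subrepresentations of $\Hom(U_\lambda,U_{\lambda'})$ whose type occurs in the space $\B(\hr^{\otimes k})$ of operators on $k$ sites.

\section{Results and their proofs}
\begin{theorem}\label{main}
Let $\lambda,\lambda'\in YF_{d,n}$, $B\subset[n]$ and $k=|B|$. Let $\rho$ be a permutation invariant state supported on $U_\lambda\otimes F_\lambda$, for instance a normalised projection $P_\lambda$ or $P_u$. Then
\[
K_k(\lambda,\lambda'):=\tr\{P_{\lambda'}(\tr_B\{\rho\}\otimes\pi_B)\}
\]
does not depend on the choice of $\rho$ and $B$, and it vanishes if and only if $\|\lambda-\lambda'\|>2k$. In all other cases, for every maximiser $\mu$ of $c$ on $\M_k$,
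\begin{align}\label{eq:main}
K_k(\lambda,\lambda')\asymp R(\mu)\,c(\mu)\,\frac{\sigma_1\cdots\sigma_d}{\max_i\sigma_i}\asymp R(\mu)\,C_k(\lambda,\lambda').
\end{align}
\end{theorem}
The new assertion is (\ref{eq:main}); the vanishing statement is the branching rule. The next theorem refines the latter by resolving the output into irreducible subspaces.
\begin{theorem}\label{irreducible}
Let $\lambda,\lambda'\in YF_{d,n}$, $B\subset[n]$ and $k=|B|$.
\begin{enumerate}
\item[(a)] For unit vectors $u\in U_\lambda$, $u'\in U_{\lambda'}$ we have $\tr\{P_{u'}(\tr_B\{P_u\}\otimes\eins_B)\}=0$ if and only if $\langle u',Xu\rangle=0$ for all $X\in\mathcal T_k(\lambda,\lambda')$.
\item[(b)] For patterns $T,T'$ with top rows $\lambda,\lambda'$,
\begin{align}\label{eq:rule}
k<\delta(T'-T)\quad\Longrightarrow\quad\tr\{P_{T'}(\tr_B\{P_T\}\otimes\eins_B)\}=0.
\end{align}
\item[(c)] For $d=2$ the converse of (\ref{eq:rule}) always holds. For every $d$ and every integer array $\Delta$ whose top row sums to zero, there is a nonzero polynomial $\chi_\Delta$ such that the converse holds whenever $T'-T=\Delta$ and $\chi_\Delta(T)\neq0$. For $d=4$ there is a pair of patterns for which the converse fails.
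\end{enumerate}
\end{theorem}
Averaging Theorem \ref{main} over $B$ gives the result for the depolarising channel.
\begin{theorem}\label{application}
Let $\lambda,\lambda'\in YF_{d,n}$ and $0<p<1$, and let $\rho$ be any state supported on $U_\lambda\otimes F_\lambda$. For every maximiser $\mu$ of $c_p$ on $\M$,
\begin{align}\label{eq:application}
\tr\{P_{\lambda'}\cn_p^{\otimes n}(\rho)\}\asymp R(\mu)\,c_p(\mu)\,\sigma_1\cdots\sigma_d\asymp R(\mu)\sum_{\nu\in\M}c_p(\nu).
\end{align}
\end{theorem}
\begin{remark}
On $\M_k$, the weight $c(\mu)$ is proportional to $\prod_i\prod_{0\leq t<\mu_i}\frac{(\lambda_i-t)(\lambda_i'-t)}{t+1}$. These factors decrease in $t$, so a maximiser is found by selecting the $n-k$ largest ones with $t<\min\{\lambda_i,\lambda_i'\}$. The factor $R$ cannot be omitted: for $d=2$ and $\lambda=\lambda'=(n/2,n/2)$ one finds $C_k\asymp(k+1)^{-1/2}$ and $K_k\asymp(k+1)^{-3/2}$.
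\end{remark}
\begin{remark}
The last sum in (\ref{eq:application}) is the probability that the classical channel $W(j|i)=(1-p)\delta_{ij}+p/d$ turns a word of type $\lambda$ into one of type $\lambda'$. As $R=(n+1)^{O(1)}$, the method of types \cite{csiszar-koerner} gives
\[
-\log_2\tr\{P_{\lambda'}\cn_p^{\otimes n}(\rho)\}=n\min_q\sum_{i,j}q_{ij}\log_2\frac{n\,q_{ij}}{\lambda_iW(j|i)}+O(\log(n+1)),
\]
where $q$ runs over the joint types of length $n$ with marginals $\lambda/n$ and $\lambda'/n$. This is the exact exponent for all pairs of frames. Theorem 2 of \cite{noetzel} gives an upper bound for qubit frames that are far apart.
\end{remark}

Both estimates use the following description of the classical weights.
\begin{lemma}\label{peak}
Let $(w,\mathcal D)$ be either $(c,\M_k)$ with $\M_k\neq\emptyset$, or $(c_p,\M)$ with $0<p<1$. Let $\mu$ maximise $w$ on $\mathcal D$. Put $S=\prod_i\sigma_i/\max_i\sigma_i$ in the first case and $S=\prod_i\sigma_i$ in the second. For $\nu\in\mathcal D$ put $\tau=\tau(\nu)=1+\max_i|\nu_i-\mu_i|/\sigma_i$. Then:
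\begin{enumerate}
\item[(i)] The ratios $M_i(\nu)/M_i$, $A_i(\nu)/A_i$, $A_i'(\nu)/A_i'$ lie in $[(2\tau)^{-2},(2\tau)^2]$.
\item[(ii)] $w(\nu)\lesssim e^{-\tau}w(\mu)$, and $\sum_{\nu}\tau(\nu)^mw(\nu)\lesssim w(\mu)S$ for $m=O(1)$.
\item[(iii)] There are $\gtrsim S$ points $\nu\in\mathcal D$ with $\tau\leq2$ and $w(\nu)\gtrsim w(\mu)$.
\item[(iv)] $\sum_{\nu}w(\nu)\asymp w(\mu)S$ and $\sum_\nu R(\nu)w(\nu)\asymp R(\mu)w(\mu)S$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $N,\,N+h,\,t\geq1$ and $|h|\leq t\sqrt N$, then
\begin{align}\label{eq:tempered}
(2t)^{-2}\leq1+h/N\leq(2t)^2.
\end{align}
For the lower bound, use $N+h\geq N/2$ if $N\geq4t^2$ and $N+h\geq1$ otherwise. This proves (i).

Let $k=n-\|\mu\|$. We claim that there is $s>0$ with
\begin{align}\label{eq:saddle}
a_ia_i'\leq sM_i\quad\text{and}\quad s\mu_i\leq A_iA_i'\qquad\text{for all }i.
\end{align}
In the first case, comparison of $\mu$ with $\mu+e_i-e_j$ gives
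\begin{align}\label{eq:exchange}
a_ia_i'\mu_j\leq A_jA_j'M_i\qquad\text{for all }i,j;
\end{align}
this is trivial if $i=j$ or if the left side is zero. So $\max_ia_ia_i'/M_i\leq\min_jA_jA_j'/\mu_j$, and $s$ exists. In the second case, $c_p(\nu)$ is proportional to $\theta^{n-\|\nu\|}(n-\|\nu\|)!/\prod_i\nu_i!\,a_i(\nu)!\,a_i'(\nu)!$ with $\theta=p/(d(1-p))$. Comparison with $\mu\pm e_i$ shows that $s=\theta(k+1)$ works.

For integers $N,N+h\geq1$ let
\[
\psi(N,h)=\ln\frac{\Gamma(N+h)}{\Gamma(N)N^h},\qquad\Psi(N,h)=(N+h)\ln(1+h/N)-h.
\]
Then $\psi\geq0$ and $0\leq\Psi\leq h^2/N$. Stirling's formula gives $\psi=\Psi-\frac12\ln(1+h/N)+O(1)$. With $z=\nu-\mu$ and $Z=\sum_iz_i$ we have, in both cases,
\begin{align}\label{eq:log}
\ln\frac{w(\nu)}{w(\mu)}={}&\sum_i\Big[z_i\ln\frac{A_iA_i'}{sM_i}-\psi(M_i,z_i)-\psi(A_i,-z_i)-\psi(A_i',-z_i)\Big]\nonumber\\
&+\psi(k+1,-Z).
\end{align}
By (\ref{eq:saddle}), $\ln(A_iA_i'/(sM_i))$ is at most $4/v_i$ if $a_i,a_i'\geq1$, and at least $-2/v_i$ if $\mu_i\geq1$. The first condition holds when $z_i>0$ and the second when $z_i<0$. So the first term in each bracket is at most $4\tau$. By (i), each $\psi$ in the brackets equals $\Psi+O(\tau)$. Moreover $|Z|\leq d\tau\sqrt{k+1}$, so (\ref{eq:tempered}) gives
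\begin{align*}
\psi(k+1,-Z)&=\psi(k+d,-Z)-\sum_{t=1}^{d-1}\ln\Big(1-\frac Z{k+t}\Big)-Z\ln\frac{k+d}{k+1}\\
&=\Psi(k+d,-Z)+O(\tau).
\end{align*}
Since $\sum_iA_i=\sum_iA_i'=k+d$, the log-sum inequality bounds $\Psi(k+d,-Z)$ by both $\sum_i\Psi(A_i,-z_i)$ and $\sum_i\Psi(A_i',-z_i)$. Hence
\[
\ln\frac{w(\nu)}{w(\mu)}\leq O(\tau)-\frac12\sum_i\big[\Psi(M_i,z_i)+\Psi(A_i,-z_i)+\Psi(A_i',-z_i)\big].
\]
One of the terms in this sum has the form
\[
\Psi(v_i,\pm(\tau-1)\sigma_i)=\int_0^{\tau-1}\frac{\tau-1-t}{1\pm t/\sigma_i}\,dt\geq\int_0^{\tau-1}\frac{\tau-1-t}{1+t}\,dt\geq\tau\ln\tau-\tau.
\]
This proves the first half of (ii). The second half follows, because at most $(3t)^dS$ points of $\mathcal D$ have $\tau\leq t$. In the first case this count uses that a coordinate $r$ with maximal $\sigma_r$ is determined by the others.

Now let $z\in\mathbb Z^d$ satisfy $|z_i|\leq\sigma_i/2$ for all $i$. For each $i$, either $z_i=0$, or $v_i\geq4$ and $|z_i|\leq v_i-1$. So $\mu+z\in\M$ and every bracket in (\ref{eq:log}) is $O(1)$, while the last term is nonnegative. In the second case this proves (iii). In the first, choose $|z_i|\leq\sigma_i/(2d)$ freely for $i\neq r$ and determine $z_r$ by $Z=0$. Finally, (i) places $R(\nu)/R(\mu)$ between $(2\tau)^{-4d^2}$ and $(2\tau)^{4d^2}$, so (iv) follows from (ii) and (iii).
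\end{proof}

\begin{proof}[Proof of Theorem \ref{application}]
Averaging $\rho$ over $S_n$ does not change the left side of (\ref{eq:application}), so let $\rho$ be permutation invariant. Theorem \ref{main} and Lemma \ref{peak}(iv) give $K_k\asymp\sum_{\nu\in\M_k}R(\nu)c(\nu)$ for every $k$, both sides being zero if $\M_k$ is empty. Expanding $\cn_p^{\otimes n}$ according to the set of replaced sites, we obtain
\[
\tr\{P_{\lambda'}\cn_p^{\otimes n}(\rho)\}=\sum_{k=0}^n\binom nkp^k(1-p)^{n-k}K_k(\lambda,\lambda')\asymp\sum_{\nu\in\M}R(\nu)c_p(\nu).
\]
Now apply Lemma \ref{peak}(iv) to $c_p$.
\end{proof}

The proof of Theorem \ref{main} needs two more lemmas.
\begin{lemma}\label{skew}
For all Young frames $\mu\subset\lambda$ with at most $d$ rows and $k=\|\lambda-\mu\|$,
\[
f_{\lambda/\mu}\asymp\frac{k!}{\prod_ia_i!}\prod_{i<j}\min\Big\{1,\frac{x_{ij}y_{ij}}{A_i}\Big\}.
\]
\end{lemma}
\begin{proof}
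For strictly decreasing $l,m\in\mathbb Z^d$ with $l_i\geq m_i$, let
\[
q_d(l,m)=\prod_i(l_i-m_i)!\;\det\Big[\frac1{(l_i-m_j)!}\Big],\quad x_{ij}=l_i-l_j,\quad H_{ij}=\frac{l_i-m_j}{m_i-m_j}\ \ (i<j).
\]
Here $1/t!=0$ for $t<0$. Note that $H_{ij}\geq1$ is nonincreasing in $j$. We show by induction on $d$ that
\begin{align}\label{eq:claim}
q_d(l,m)\asymp\prod_{i<j}\min\{1,x_{ij}/H_{ij}\}.
\end{align}
This suffices. Indeed, for $l_i=\lambda_i-i$ and $m_i=\mu_i-i$, Aitken's formula \cite[Cor.~7.16.3]{stanley} states that $f_{\lambda/\mu}=k!\,q_d(l,m)/\prod_ia_i!$. Also $H_{ij}=1+a_i/y_{ij}\asymp\max\{1,A_i/y_{ij}\}$ and $x_{ij}\geq1$.

\emph{A positive recursion.} The case $d=1$ is trivial. For $d\geq2$, translate $l$ and $m$ so that $m_d=0$. Then $q_d=\det[\binom{l_i}{m_j}]/\prod_i\binom{l_i}{m_i}$, and the last column consists of ones. Subtract from each row the next one and use $\binom{l_i}{m_j}-\binom{l_{i+1}}{m_j}=\sum_{l_{i+1}<u\leq l_i}\binom{u-1}{m_j-1}$. The determinant $\det[\binom{u_i-1}{m_j-1}]_{i,j<d}$ vanishes if some $u_i<m_i$, since rows $i,\ldots,d-1$ then vanish in columns $1,\ldots,i$. With $u_j=l_j-t_j$ we get
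\begin{align}\label{eq:recursion}
q_d(l,m)=\sum_{0\leq t_j<x_{j,j+1}}\ \prod_{j<d}\phi_j(t_j)\cdot q_{d-1}\big(u,(m_1,\ldots,m_{d-1})\big).
\end{align}
Here $\phi_j(t)=\binom{l_j-t-1}{m_j-1}/\binom{l_j}{m_j}$ for $0\leq t\leq l_j-m_j$. For larger $t$ we set $\phi_j(t)=0$ and omit the term. Each $\phi_j$ is a probability distribution. As $H_{jd}=l_j/m_j$, for $t$ in its support we have
\begin{align}\label{eq:phi}
\phi_j(t)\leq\frac1{H_{jd}},\qquad\sum_{t'\geq t}\phi_j(t')=\binom{l_j-t}{m_j}\Big/\binom{l_j}{m_j}\leq e^{-t/H_{jd}}.
\end{align}

\emph{Separation of variables.} Put $G_j(t)=\prod_{i<j}\min\{1,(x_{ij}+t)/H_{ij}\}$. By induction, $q_{d-1}$ is comparable to the product of the factors
\[
\min\Big\{1,(m_i-m_j)\frac{u_i-u_j}{u_i-m_j}\Big\},\qquad i<j<d.
\]
Each is nondecreasing in $u_i$, because $u_j\geq m_j$. Replacing $u_i$ by $l_i$ gives $q_{d-1}\lesssim\prod_{j<d}G_j(t_j)$. If $t_i\leq x_{i,i+1}/2$ for all $i$, the reverse bound holds too, since then $u_i-u_j\geq(x_{ij}+t_j)/2$ and $u_i-m_j\leq l_i-m_j$.

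Let $L_j=\min\{x_{j,j+1},H_{jd}\}$. We claim that
\[
\sum_{t<x_{j,j+1}}\phi_j(t)G_j(t)\lesssim\frac{L_j}{H_{jd}}G_j(L_j)\lesssim\sum_{t\leq x_{j,j+1}/2}\phi_j(t)G_j(t).
\]
If $L_j=x_{j,j+1}$, the first inequality follows from the first bound in (\ref{eq:phi}). Otherwise it follows from the second bound and $G_j(t)\leq(1+t/L_j)^dG_j(L_j)$. For the other inequality, the set $\{t\leq L_j/2\}$ has $\phi_j$-mass at least $1-e^{-L_j/(2H_{jd})}\geq L_j/(4H_{jd})$. The set $\{t+1\leq L_j/8\}$ has mass at most $L_j/(8H_{jd})$, and outside it $x_{ij}+t\geq(x_{ij}+L_j)/16$. This proves the claim, and (\ref{eq:recursion}) becomes
\begin{align}\label{eq:grouped}
q_d\asymp\prod_{i<d}\Big[\frac{L_i}{H_{id}}\prod_{j:\,i<j<d}\min\Big\{1,\frac{x_{ij}+L_j}{H_{ij}}\Big\}\Big].
\end{align}

\emph{Telescoping.} For $i<j<d$ we have
\[
H_{id}=\frac{x_{ij}+l_j}{m_i}\leq x_{ij}+H_{jd},\qquad\min\{H_{ij},H_{jd}\}\leq\frac{(l_i-m_j)+l_j}{(m_i-m_j)+m_j}\leq2H_{id}.
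\]
Hence $\min\{H_{ij},x_{ij}+H_{jd}\}\asymp\min\{H_{ij},\max\{x_{ij},H_{id}\}\}$. So in (\ref{eq:grouped}) we may replace $x_{ij}+L_j=\min\{x_{i,j+1},x_{ij}+H_{jd}\}$ by $\min\{x_{i,j+1},\max\{x_{ij},H_{id}\}\}$.

Fix $i$, and let $r\geq i$ be the largest index with $x_{ir}\leq H_{id}$, where $x_{ii}=0$. The factor $L_i/H_{id}$ is $1$ if $r=i$ and $x_{i,i+1}/H_{id}$ if $r>i$. After the replacement, the factor with index $j$, $i<j<d$, equals
\[
\frac{x_{i,j+1}}{H_{ij}}\ \ (j<r),\qquad\frac{H_{id}}{H_{ir}}\ \ (j=r),\qquad\min\Big\{1,\frac{x_{ij}}{H_{ij}}\Big\}\ \ (j>r).
\]
Now $x_{ij}\leq H_{ij}$ for $i<j\leq r$, and $x_{id}>H_{id}$ if $r<d$. In every case the product of all these factors is therefore $\prod_{j=i+1}^d\min\{1,x_{ij}/H_{ij}\}$. This proves (\ref{eq:claim}).
\end{proof}

\begin{lemma}\label{pair}
Let $\mu$ be a Young frame that maximises $c$ on $\M_k$. For $i<j$ put $Y_{ij}=y_{ij}+\sigma_i$. Then
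\begin{gather}
\max\{\sigma_i,\sigma_j\}\leq2\min\{\sigma_i,\sigma_j\}+2\sqrt{y_{ij}},\label{eq:widths}\\
\min\Big\{1,\frac{x_{ij}Y_{ij}}{A_i}\Big\}\min\Big\{1,\frac{x'_{ij}Y_{ij}}{A'_i}\Big\}\asymp\min\Big\{1,\frac{x_{ij}x'_{ij}v_i}{A_iA_i'}\Big\}.\label{eq:pair}
\end{gather}
\end{lemma}
\begin{proof}
Write $y=y_{ij}$, $v=v_i$, $\xi=x_{ij}/A_i$ and $\xi'=x'_{ij}/A_i'$. We have $a_j=a_i+y-x_{ij}$ and $a_j'=a_i'+y-x_{ij}'$. In particular $A_j'\leq a_i'+y$. Also $M_i-y\leq\mu_j\leq\mu_i$. So (\ref{eq:exchange}) yields
\begin{align}\label{eq:Aj}
A_j\geq a_i\cdot\frac{a_i'}{a_i'+y}\cdot\frac{\mu_j}{M_i}\geq a_i(1-2y/v),
\end{align}
as both fractions lie in $[0,1]$ and are at least $1-y/v$. The same holds with primed and unprimed quantities exchanged. If $y\leq v/4$, it follows that $v_j\geq v/4$. Thus $v_i\leq4\max\{v_j,y\}$. Together with $v_j\leq v_i+y$ this gives (\ref{eq:widths}).

Let $\hat Y=\sigma_i+v\max\{\xi,\xi'\}$. Then (\ref{eq:pair}) holds with $\hat Y$ in place of $Y_{ij}$. To see this, let $\xi\leq\xi'$. If $\xi'\sigma_i\leq1$, then $\hat Y\asymp\sigma_i$ and both sides are comparable to $\xi\xi'v$. Otherwise $\hat Y\asymp v\xi'$ and $\xi'\hat Y\geq1$.

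By (\ref{eq:Aj}), $x_{ij}=y+1+a_i-A_j\leq y+1+2ya_i/v$. So $v\xi\leq4y$, and likewise $v\xi'\leq4y$. Hence $Y_{ij}\geq\hat Y/4$, which gives the lower bound in (\ref{eq:pair}). The upper bound is trivial if $\xi\xi'v\geq1/2$. It remains to show that $\xi\xi'v<1/2$ implies
\begin{align}\label{eq:yupper}
y\leq d+2v(\xi+\xi'),
\end{align}
for then $Y_{ij}\lesssim\hat Y$. This is clear if $\mu_i=\mu_j$. Otherwise (\ref{eq:exchange}), with $i$ and $j$ exchanged, gives
\[
\Big(1-\xi+\frac{y-1}{A_i}\Big)\Big(1-\xi'+\frac{y-1}{A_i'}\Big)=\frac{a_j}{A_i}\cdot\frac{a_j'}{A_i'}\leq\frac{M_j}{\mu_i}\leq1.
\]
Both factors on the left are nonnegative, so their product is at least $1-\xi-\xi'$. If $v=M_i$, we conclude that $y\leq d+\mu_i-M_j\leq d+v(\xi+\xi')$. If $v=A_i$, then $\xi v\geq1$ and so $\xi'<1/2$. The first factor is then at most $(1-\xi')^{-1}\leq1+2\xi'$, whence $y-1\leq v(\xi+2\xi')$. The case $v=A_i'$ is symmetric. This proves (\ref{eq:yupper}).
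\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\nu\in YF_{d,n-k}$. By the branching rule, $P_\nu\otimes\eins_B$ acts on $U_\lambda\otimes F_\lambda$ as the identity tensored with a projection of rank $f_\nu f_{\lambda/\nu}$. Since $\rho=\rho_U\otimes\eins/f_\lambda$ for a state $\rho_U$ on $U_\lambda$, we get $\tr\{P_\nu\tr_B\{\rho\}\}=f_\nu f_{\lambda/\nu}/f_\lambda$. The operator $\tr_B\{P_{\lambda'}\}$ commutes with $U(d)$ and $S_{n-k}$, so it is a combination of the $P_\nu$. The same rank count gives the coefficients $f_{\lambda'/\nu}\dim U_{\lambda'}/\dim U_\nu$, as in \cite{ckmr}. Therefore
\begin{align}\label{eq:exact}
K_k(\lambda,\lambda')=\frac{\dim U_{\lambda'}}{d^kf_\lambda}\sum_{\nu\in\M_k\cap YF_{d,n-k}}\frac{f_\nu}{\dim U_\nu}f_{\lambda/\nu}f_{\lambda'/\nu}.
\end{align}

Suppose $\nu\in\M_k$ has $\nu_i<\nu_j$ for some $i<j$. Exchanging these entries keeps $\nu$ in $\M_k$. It does not decrease $c$, since $(\lambda_i-\nu_j)!(\lambda_j-\nu_i)!\leq(\lambda_i-\nu_i)!(\lambda_j-\nu_j)!$ by log-convexity of the factorial, and likewise for $\lambda'$. So sorting maps $\M_k$ to its Young frames, is at most $d!$-to-one, and does not decrease $c$. In particular (\ref{eq:exact}) is positive exactly when $\M_k\neq\emptyset$. Assume this from now on. By Lemma \ref{peak}(iv), the two expressions in (\ref{eq:main}) are comparable, and their order of magnitude is the same for all maximisers. So we may take $\mu$ to be a Young frame.

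Insert into (\ref{eq:exact}) the formulas $\dim U_\lambda=\prod_{i<j}x_{ij}/(j-i)$ and $f_\lambda=n!\prod_{i<j}x_{ij}/\prod_i(\lambda_i+d-i)!$, their analogues for $\lambda'$ and $\nu$, and Lemma \ref{skew}. Since $(t+d-i)!\asymp t!\,(t+1)^{d-i}$, we obtain $K_k\asymp\sum_\nu c(\nu)Q(\nu)$, where the sum runs over the Young frames in $\M_k$ and
\[
Q(\nu)=\prod_{i<j}\frac{x'_{ij}}{x_{ij}}\cdot\frac{\lambda_i+1}{M_i(\nu)}\min\Big\{1,\frac{x_{ij}y_{ij}(\nu)}{A_i(\nu)}\Big\}\min\Big\{1,\frac{x'_{ij}y_{ij}(\nu)}{A'_i(\nu)}\Big\}.
\]
Let $S$ and $\tau$ be as in Lemma \ref{peak}.

\emph{Upper bound.} By (\ref{eq:widths}), $y_{ij}(\nu)\leq y_{ij}+\tau(\sigma_i+\sigma_j)\lesssim\tau Y_{ij}$. Lemma \ref{peak}(i) and (\ref{eq:pair}) give $Q(\nu)\lesssim\tau^{O(1)}R(\mu)$. Lemma \ref{peak}(ii) then gives $K_k\lesssim R(\mu)c(\mu)S$.

\emph{Lower bound.} Sorting the points from Lemma \ref{peak}(iii) produces a set $\mathcal G$ of $\gtrsim S$ Young frames with $c(\nu)\gtrsim c(\mu)$. By Lemma \ref{peak}(ii), $\tau=O(1)$ on $\mathcal G$. Let $\sigma_r$ be maximal, let $i<j$, and choose $h\in\{i,j\}$ with $h\neq r$. Once $y_{ij}(\nu)$ is prescribed, the coordinates $\nu_r$ and $\nu_h$ are determined by the others. So $y_{ij}(\nu)$ takes any given value at only $\lesssim S/\min\{\sigma_i,\sigma_j\}$ points of $\mathcal G$. These values are positive integers. Hence there is $\eta>0$, depending only on $d$, such that at least half of the points of $\mathcal G$ satisfy
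\[
y_{ij}(\nu)\geq\eta\min\{\sigma_i,\sigma_j\}\qquad\text{for all }i<j.
\]
At these points (\ref{eq:widths}) gives
\[
Y_{ij}\lesssim y_{ij}(\nu)+\max\{\sigma_i,\sigma_j\}\lesssim y_{ij}(\nu)+\sqrt{Y_{ij}},
\]
and so $Y_{ij}\lesssim y_{ij}(\nu)$. Lemma \ref{peak}(i) and (\ref{eq:pair}) now give $Q(\nu)\gtrsim R(\mu)$ there. Thus $K_k\gtrsim R(\mu)c(\mu)S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{irreducible}]
(a) Let $E=|\alpha\rangle\langle\beta|$, with words $\alpha,\beta\in[d]^k$, run over the matrix units on the sites in $B$. Then
\begin{align}\label{eq:kraus}
\tr\{P_{u'}(\tr_B\{P_u\}\otimes\eins_B)\}=\sum_E\|P_{u'}EP_u\|_2^2,
\end{align}
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. Since $P_u$ and $P_{u'}$ commute with permutations, this vanishes if and only if $P_{u'}\mathcal LP_u=0$, where $\mathcal L$ is the span of all operators $\mathbb B(g)E\,\mathbb B(g')$. As a representation of $U(d)$, $\mathcal L$ is a sum of copies of $\B(\hr^{\otimes k})$.

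We claim that $\mathcal L$ contains the image of every equivariant linear map $\B(\hr^{\otimes k})\to\B(\hr^{\otimes n})$. Such a map has the form $X\mapsto\tr_{\{n+1,\ldots,n+k\}}\{J(\eins\otimes X)\}$, where $J$ commutes with $U(d)$ on $\hr^{\otimes(n+k)}$. By Schur--Weyl duality it suffices to treat $J=\mathbb B(g)$ with $g\in S_{n+k}$. At least $n-k$ points of $[n]$ are mapped into $[n]$ by $g$. After multiplying $g$ on both sides by elements of $S_n$, which preserve $\mathcal L$, we may assume that it fixes $[n]\setminus B$ pointwise. The image then consists of operators on $B$, and the claim follows. Consequently
\[
\mathcal L=\bigoplus_{\lambda,\lambda'}\mathcal T_k(\lambda,\lambda')\otimes\Hom(F_\lambda,F_{\lambda'}),
\]
which proves (a).

(b) Let $\Delta=T'-T$ and suppose that the term $E=|\alpha\rangle\langle\beta|$ in (\ref{eq:kraus}) is nonzero. Then there are $\varphi\in u_T\otimes F_\lambda$ and $\varphi'\in u_{T'}\otimes F_{\lambda'}$ whose contractions $\langle\beta|\varphi$ and $\langle\alpha|\varphi'$ are not orthogonal in $\hr^{\otimes(n-k)}$. Let $r_j$ and $s_j$ count the letters $\leq j$ in $\alpha$ and $\beta$. Under $U(j)$, the first contraction lies in an equivariant image of $U_{T_j}\otimes((\mathbb C^j)^*)^{\otimes s_j}$. By Pieri's rule, all highest weights there are within distance $s_j$ of $T_j$. Those for the second contraction are within distance $r_j$ of $T_j'$. Some highest weight is common to both, so $\|\Delta_j\|\leq r_j+s_j$. The two contractions also have the same weight, so $\omega(\Delta)$ is the type of $\alpha$ minus the type of $\beta$. Hence $\sum_{i>j}|\omega_i(\Delta)|\leq2k-r_j-s_j$. Adding the two bounds gives $\delta(\Delta)\leq k$.

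(c) \emph{Qubits.} Here a pattern is a pair $(\lambda,\omega)$ of a frame and a weight with equal sums and $\max_i\omega_i\leq\lambda_1$, or equivalently $\min_i\omega_i\geq\lambda_2$. Weight spaces are one-dimensional, so the partial trace of $P_{(\lambda,\omega)}$ over one site is a nonnegative combination of pattern projections. Every pattern $(\lambda-e_i,\omega-e_j)$ has a positive coefficient, because Clebsch--Gordan coefficients for coupling with spin $1/2$ do not vanish at admissible labels.

If $k\geq\delta(T'-T)$, then $\|\lambda-\lambda'\|\leq2k$ and $\|\omega-\omega'\|\leq2k$. Choose an integer vector $0\leq g\leq\min\{\omega,\omega'\}$ with sum $n-k$. Put $\mu_1=\min\{\lambda_1,\lambda_1',n-k\}$ and $\mu_2=n-k-\mu_1$. Then $(\mu,g)$ is a pattern and $\mu\leq\min\{\lambda,\lambda'\}$. Go from $(\mu,g)$ to $(\lambda,\omega)$ in $k$ steps, filling the first row before the second and raising the weight in any order. In the first stage the condition on the minimum is preserved, and in the second the condition on the maximum holds. So all intermediate pairs are patterns. Thus $P_{(\mu,g)}$ has a positive coefficient in $\tr_B\{P_T\}$, and likewise in $\tr_B\{P_{T'}\}$. The overlap, which equals $\tr\{\tr_B\{P_{T'}\}\tr_B\{P_T\}\}$, is positive.

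\emph{Generic patterns.} The spaces $\mathcal T_k$ increase with $k$, so by (a) we may assume $k=\delta(\Delta)$. Writing $t^\pm$ for positive and negative parts, put
\[
r_j=k-\sum_{i>j}\omega_i(\Delta)^+,\qquad s_j=k-\sum_{i>j}\omega_i(\Delta)^-.
\]
Then $r_j-s_j=\sum_i\Delta_{ji}$ and $r_j+s_j\geq\|\Delta_j\|$. So $r_j,s_j\geq0$, and $\Delta_j$ is a sum of $r_j$ standard unit vectors minus $s_j$ standard unit vectors. Both sequences are nondecreasing and end at $k$. Choose words $\alpha,\beta\in[d]^k$ with exactly $r_j$, respectively $s_j$, letters $\leq j$ for every $j$.

Extend $T$ by a row $\kappa\in\mathbb Z^{d+1}$ to a pattern $\Lambda$. Assume for now that all its interlacing inequalities have slack at least $2k$, so that all arrays occurring below are patterns. In the irreducible $\mathfrak{gl}_{d+1}$-module of highest weight $\kappa$, consider
\[
X=E_{\alpha_1,d+1}\cdots E_{\alpha_k,d+1}E_{d+1,\beta_1}\cdots E_{d+1,\beta_k}.
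\]
The assignment $|\alpha\rangle\langle\beta|\mapsto X$ is $U(d)$-equivariant. So the block of $X$ from $U_\lambda$ to $U_{\lambda'}$ belongs to $\mathcal T_k(\lambda,\lambda')$.

Put $l_{ji}=\Lambda_{ji}-i+1$ and let $\epsilon_{ji}$ be the array with a single $1$ at $(j,i)$. For suitable nonzero multiples $\zeta_\Lambda$ of the basis vectors,
\begin{align*}
E_{a,d+1}\zeta_\Lambda&=-\sum_{i_a,\ldots,i_d}\ \prod_{j=a}^d\frac{\prod_{t\neq i_{j+1}}(l_{j,i_j}-l_{j+1,t})}{\prod_{t\neq i_j}(l_{j,i_j}-l_{jt})}\ \zeta_{\Lambda+\sum_j\epsilon_{j,i_j}},\\
E_{d+1,b}\zeta_\Lambda&=\sum_{i_b,\ldots,i_d}\ \prod_{j=b}^d\frac{\prod_{t\neq i_{j-1}}(l_{j,i_j}-l_{j-1,t})}{\prod_{t\neq i_j}(l_{j,i_j}-l_{jt})}\ \zeta_{\Lambda-\sum_j\epsilon_{j,i_j}}.
\end{align*}
Here $i_j\in[j]$, and the conditions $t\neq i_{d+1}$ and $t\neq i_{b-1}$ are void. For $a=b=d$, and with any level in place of $d$, these are the Gelfand--Tsetlin formulas \cite[Thm.~2.3]{molev}. The general case follows by induction from $E_{a,d+1}=[E_{a,a+1},E_{a+1,d+1}]$ and $E_{d+1,b}=[E_{d+1,d},E_{d,b}]$. In each commutator the two orders differ only by a unit shift in one linear factor, which therefore drops out.

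It follows that the coefficient of $\zeta_{\Lambda+\Delta}$ in $X\zeta_\Lambda$ is a rational function $\Phi(T,\kappa)$. It has one term for each way of producing every $\Delta_j$ by $s_j$ lowering steps and $r_j$ raising steps, so it has at least one term. Evaluate $\Phi$ at a real point where the $l_{ji}$ decrease in the lexicographic order of $(j,i)$, with gaps larger than $4k$. This point is not a pattern, which does not matter for a rational function. There the numerators in the first formula are positive, and those in the second have a total sign that depends only on $b$. A denominator has sign $(-1)^{i_j-1}$. The number of steps at position $(j,i)$ has the parity of $\Delta_{ji}$. So all terms are nonzero and have the same sign, and $\Phi\not\equiv0$.

The denominators do not vanish at patterns. Clear them to obtain a nonzero polynomial $N(T,\kappa)$. Let $\chi_0(T)$ be a nonzero coefficient of $N$, viewed as a polynomial in $\kappa$. Suppose that $\chi_0(T)\neq0$ and that all interlacing inequalities of $T$ have slack at least $2k+\deg N$. Then the admissible $\kappa$ form a product of intervals, each containing more than $\deg N$ integers. So $\Phi(T,\kappa)\neq0$ for one of them, and (a) shows that the overlap is nonzero. We take $\chi_\Delta$ to be $\chi_0$ times the finitely many linear factors that exclude smaller slacks.

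\emph{An exceptional pair.} Let $d=4$ and $n=8$. Listing the rows from the shortest, let
\[
T=(2;\ 2,2;\ 3,2,1;\ 3,2,2,1),\qquad T'=(3;\ 3,1;\ 3,2,1;\ 3,3,2,0).
\]
Then $\delta(T'-T)=1$. After twisting by $\det^{-2}$, the space $U_\lambda$ is $\mathfrak{sl}_4$ and $u_T$ is proportional to $\mathrm{diag}(1,1,-2,0)$. The space $U_{\lambda'}$ has highest weight $(1,1,0,-2)$. It occurs exactly once in $\mathfrak{sl}_4\otimes\mathfrak{sl}_4$, namely in the exterior square; let $\Pi$ be the projection onto it. So $\mathcal T_1$ consists of the maps $Y\mapsto\Pi(X\wedge Y)$ with $X\in\mathfrak{sl}_4$. By weights, only $X=E_{12}$ can connect $u_T$ to $u_{T'}$. The vector $u_{T'}$ lies in a $U(3)$-subrepresentation isomorphic to $\mathfrak{sl}_3$. For $X,Y\in\mathfrak{sl}_3$, the component of $\Pi(X\wedge Y)$ in it is a fixed multiple of $[X,Y]$, because $\mathfrak{sl}_3$ occurs once in its own exterior square. As $[E_{12},u_T]=0$, the overlap vanishes for $k=1$.
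\end{proof}

We finish with the maximisation problem posed in \cite{noetzel} and treated there for $d=2$ and $\lambda=(n)$. In terms of Littlewood--Richardson coefficients, it asks for
\[
X_{\lambda\lambda'}=\max\{f_\nu f_\gamma f_{\gamma'}:c^\lambda_{\nu\gamma}c^{\lambda'}_{\nu\gamma'}\neq0,\ \nu\in YF_{d,n-k},\ \gamma,\gamma'\in YF_{d,k}\}.
\]
\begin{lemma}
If $\|\lambda-\lambda'\|\leq2k\leq2n$ and $\mu$ maximises $c$ on $\M_k$, then
\[
X_{\lambda\lambda'}=(n+1)^{O(1)}\frac{(n-k)!\,k!^2}{\prod_i\mu_i!\,a_i!\,a_i'!}.
\]
\end{lemma}
\begin{proof}
Substitute $f_{\lambda/\nu}=\sum_\gamma c^\lambda_{\nu\gamma}f_\gamma$ and its primed analogue into (\ref{eq:exact}). The number of terms, the dimensions of the $U(d)$-representations, and the nonzero coefficients $c^\lambda_{\nu\gamma}\leq\dim U_\nu\dim U_\gamma$ all lie between $1$ and $(n+1)^{O(1)}$. Hence $X_{\lambda\lambda'}=(n+1)^{O(1)}d^kf_\lambda K_k(\lambda,\lambda')$. Now use Theorem \ref{main} and $f_\lambda=(n+1)^{O(1)}n!/\prod_i\lambda_i!$.
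\end{proof}

\end{document}
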